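# Communication Limits of Event-Triggered Unadjusted Langevin Algorithms for Distributed Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how far the communication cost of the distributed event-triggered unadjusted Langevin algorithm (DETULA) can be lowered by changing its triggering rule, its messages, or its coupling. We consider all schemes in which $n$ agents inject private noise, evaluate gradients at their own samples, and interact through a causal coupling that preserves the network average. Step sizes are small and slowly varying. For an explicit, nearly Gaussian posterior on $\mathbb R^d$, we prove that keeping the KL error below a small $\epsilon$ requires order $n^2\sqrt{d/\epsilon}$ broadcasts per unit of Langevin time. Periodic averaging attains this order on every connected graph. We also identify the constant. For this posterior on the complete graph, in the limit of small error and small skewness, no triggering rule saves more than a fraction $2/(d+2)$ of the broadcasts of periodic averaging, and a threshold rule attains the lower bound in Wasserstein distance. Finally, when the gradients are only Lipschitz, the optimal worst-case KL divergence per unit time from the centralized *trajectory* has order $n^2d/R$ at a large broadcast rate $R$. The DETULA with constant parameters attains this order on well-conditioned graphs.

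*Key words:* Bayesian learning, Langevin dynamics, event-triggered communication, lower bounds

## 1 Introduction

Langevin algorithms draw approximate samples from a Bayesian posterior by adding Gaussian noise to gradient steps. When the data are spread over a network, each agent can run a local chain and exchange samples with its neighbors [2, 6, 15]. These exchanges are often the main cost of the computation.

Bhar, Bai, George and Busart [3] introduced the DETULA, in which an agent transmits only after its sample has moved by more than a threshold. They bound the consensus error and the KL error by expressions that are linear in the squared threshold. They also bound the probability of two consecutive transmissions, and report savings of about one half relative to transmitting at every iteration. We ask how much more could be saved by any triggering rule.

The obstruction we find comes from the injected noise, and it is present even when all agents hold identical data. A coupling that preserves the average cannot remove an agent's noise until that agent transmits. The samples therefore spread out between transmissions, and a nonlinear gradient converts this spread into a bias.

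**Related literature:** Upper bounds are known for decentralized Langevin algorithms [2, 6, 15], their event-triggered versions [3, 4], and federated averaging [17]. The last work also gives a lower bound for one periodic algorithm on heterogeneous Gaussians. The need to communicate the noise, or to share a seed, is pointed out in [18]. We know of no earlier lower bound on sampling error that covers arbitrary triggering rules.

We use several ideas from other areas. In remote estimation of Brownian motion, threshold sampling improves on periodic sampling by a factor $3$ in dimension one [1] and $(d+2)/d$ in dimension $d$ [12]. The information carried by silence is handled by rearrangement in [7, 10, 13]. Lemma 2 is a version of these results, proved here for completeness. Particular time-triggered and event-triggered consensus rules are compared in [11]. The bias produced by noise and a third derivative is used for local stochastic gradient descent in [5]. Lemma 1 adapts the rectangle property of communication protocols [8].

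**Contribution:** We give lower bounds for the consensus error (Theorem 1) and the sampling error (Theorem 2) that hold even with unlimited message size. Theorems 3 and 4 show that Theorem 2 is tight in order and, in Wasserstein distance, in its constant. Theorem 5 treats the law of the whole trajectory under the Lipschitz gradient assumption of [3]. For this criterion, the linear dependence on the squared threshold cannot be improved.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{L^p}$ for the norm of a random vector, and $W_2$ for the Wasserstein distance. For $\mathbf w=(w_1,\dots,w_n)$ with $w_i\in\mathbb R^d$, let $\bar w=\frac1n\sum_iw_i$ and $\tilde w_i=w_i-\bar w$. The $l$-th coordinate of $w_i$ is $w_{il}$. The Laplacian $\mathcal L$ of a connected undirected graph has extreme nonzero eigenvalues $\lambda_2$ and $\lambda_n$. The letter $C$ denotes absolute constants, and $n\ge2$ throughout.

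## 2 Problem formulation

The posterior is $p^*\propto e^{-E}$ with $E=\sum_iE_i$, where $E_i$ is the energy of the data of agent $i$. Put $U_i=nE_i$. We speak of *identical data* when $U_i=E$ for all $i$. The following assumption is in force throughout.

**Assumption 1** *Each $\nabla U_i$ is $L$-Lipschitz.*

Let $\alpha_k>0$ be deterministic step sizes, and let $t_k=\sum_{j<k}\alpha_j$ be the Langevin time. Let $v_i(k)\sim\mathcal N(0,nI_d)$ be independent, so that $\bar v(k)\sim\mathcal N(0,I_d)$. The centralized algorithm (CULA) is

$$X(k+1)=X(k)-\alpha_k\nabla E(X(k))+\sqrt{2\alpha_k}\,\bar v(k).\tag{1}$$

The DETULA [3, eq. (11)] is

$$w_i(k+1)=w_i(k)+u_i(k)-\alpha_k\nabla U_i(w_i(k))+\sqrt{2\alpha_k}\,v_i(k),\tag{2}$$

with $\mathbf u(k)=-\beta_k\mathcal L\hat{\mathbf w}(k)$. Here $\hat w_i$ is the sample last broadcast by agent $i$. It is refreshed whenever $\|w_i-\hat w_i\|$ exceeds a threshold $\theta_k$.

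## 3 Event-triggered Langevin schemes

We keep the update (2) and leave the communication arbitrary.

**Definition 1** *A scheme is a process of the form (2) with the following properties.*

(i) *At iteration $k$, agent $i$ knows all the energies, its own past noise $(v_i(j))_{j<k}$, and all earlier broadcasts. It also knows a common random seed, which is independent of the noise and includes $\mathbf w(0)$.*

(ii) *Each iteration has a fixed finite number of communication slots. In each slot, each agent decides whether and what to broadcast. After the last slot, agent $i$ chooses $u_i(k)$. All decisions are Borel functions of what the agent knows.*

(iii) *Almost surely, $\sum_iu_i(k)=0$.*

The class contains the DETULA on every graph. It also contains the algorithms of [2, 6, 15] with full gradients, and it allows relaying, memory and signaling by silence. Letting every agent hear every broadcast only strengthens our lower bounds. In the upper bounds, broadcasts reach neighbors only.

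By (iii), the average satisfies

$$\bar w(k+1)=\bar w(k)-\alpha_k\nabla E(\bar w(k))-\alpha_k\zeta(k)+\sqrt{2\alpha_k}\,\bar v(k),\tag{3}$$

$$\zeta(k)=\frac1n\sum_i\big[\nabla U_i(w_i(k))-\nabla U_i(\bar w(k))\big].$$

Let $F_k$ and $\mathcal W_k$ be the KL divergence and the $W_2$ distance from the law of $\bar w(k)$ to $p^*$. A log-Sobolev inequality (LSI) with constant $\rho$ states that the relative Fisher information is at least $2\rho$ times the KL divergence. It holds when $\nabla^2E\succeq\rho I$, and it implies [14]

$$\rho\,\mathcal W_k^2\le2F_k.\tag{4}$$

A *window* is a range of consecutive iterates. Moving all earlier noise into the seed lets us label it $0,\dots,K$. Its length is $T=t_K$, and its step ratio is $\kappa=\max_{k<K}\alpha_k/\min_{k<K}\alpha_k$. If $N$ broadcasts are made in iterations $0,\dots,K-1$, its *broadcast rate* is $\mathbb EN/T$. The *long-run rate* is the upper limit of this quantity as $K\to\infty$.

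## 4 Main results

### 4.1 Consensus

**Theorem 1** *Consider any scheme and a window with $\kappa\le2$ and broadcast rate at most $R$. Whenever $2\max_k\alpha_k\le S\le T$,*

$$\frac1T\sum_{k<K}\alpha_k\,\mathbb E\|\tilde{\mathbf w}(k+1)\|^2\ \ge\ \frac{d^2}{d+2}\cdot\frac{n^2(n-1)}{(1+2LS)^2\,(R+3n/S)}.$$

Disagreement alone does not imply sampling error. For identical Gaussian data, $\zeta=0$ whatever the agents do. We next show that a small amount of skewness changes this.

### 4.2 Convergence to $p^*$

For $0<M\le1/4$, define

$$E_M(x)=\sum_{l=1}^dV(x_l),\qquad V'(x)=(1+\sqrt M)\,x+\log\cosh(\sqrt M\,x).\tag{5}$$

Then $1\le V''\le1+2\sqrt M\le2$ and $V'''(x)=M\operatorname{sech}^2(\sqrt Mx)$. The posterior is analytic and strongly log-concave, so it satisfies the assumptions of [3]. Define

$$R_\epsilon=M\,n(n-1)\sqrt{\frac d{8\epsilon}}.$$

**Theorem 2** *For every $\eta\in(0,1/2]$ there is $M_0>0$, and for every $M\le M_0$ there is $\epsilon_0>0$, such that the following holds for all $n$, $d$ and $0<\epsilon\le\epsilon_0d$. Consider any scheme with identical data $E_M$, and any window with*

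$$T\ge1/\epsilon_0,\qquad n\max_k\alpha_k\le\epsilon_0,\qquad\kappa\le1+\epsilon_0.$$

*If $\frac12\mathcal W_k^2\le\epsilon$ throughout the window, and in particular if $F_k\le\epsilon$ throughout the window, then*

$$\frac{\mathbb EN}T\ \ge\ (1-\eta)\,\frac d{d+2}\,R_\epsilon.\tag{6}$$

Accuracy sustained over a range of iterates is the form of guarantee given in [3, Corollary 1]. For the step sizes used there, we apply Theorem 2 to the iterates between $k/(1+\epsilon_0)$ and $k$. This window has length of order $k^{1-\delta_2}$, which gives the following.

**Corollary 1** *Let $\alpha_k=a(k+1)^{-\delta_2}$ with $0<\delta_2<1$, and take identical data $E_M$ with $M$ sufficiently small. Every scheme with $F_k=O(k^{-p})$, $p>0$, makes $\Omega(k^{1-\delta_2+p/2})$ broadcasts in expectation during its first $k$ iterations.*

The factor $n^2$ in (6) has a practical consequence. The agents could instead execute (1) by summing their increments along a spanning tree, with at most $2(n-1)$ broadcasts per step. This protocol evaluates all gradients at a common point and lies outside Definition 1. If $I\preceq\nabla^2E\preceq2I$ and $\alpha_k=\alpha\le1/2$, then [16, Corollary 1.1] gives

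$$\limsup_kW_2(\operatorname{law}X(k),p^*)\le12\alpha\sqrt d.\tag{7}$$

The same Wasserstein accuracy therefore costs only $O(n\sqrt{d/\epsilon})$ broadcasts per unit time. For fixed $M$, every scheme covered by Theorem 2 uses $\Omega(n)$ times as many.

### 4.3 Attaining the bound

In *periodic averaging*, the step size is a constant $\alpha$ and the agents start at a common point. They apply $u_i=\bar w-w_i$ when $k$ is a multiple of an integer $h/\alpha$, and $u_i=0$ otherwise. The long-run rate is $n/h$ on the complete graph and at most $2(n-1)/h$ on any connected graph. The next bound allows heterogeneous data and does not require convexity.

**Theorem 3** *Suppose that $p^*$ satisfies an LSI with constant $\rho$, that $U_i\in C^3$ with $\|\nabla\Delta U_i\|\le M\sqrt d$, and that $\frac1n\sum_i\|\nabla U_i-\nabla E\|^2\le G^2$ everywhere. For $Lh\le1/2$, periodic averaging satisfies*

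$$\limsup_{\alpha\to0}\limsup_{k\to\infty}\sqrt{2\rho F_k}\le(1+4\rho h)\,h\Big[\frac{(n-1)M\sqrt d+LG}2+6L^2\big(\sqrt{2ndh}+Gh\big)\Big].$$

For identical data $E_M$, we may take $\rho=1$, $L=2$ and $G=0$. Choose $h=n/((1+\eta)R_\epsilon)$. The right side is then at most

$$\frac{(1+4h)(1+C\sqrt h/M)}{1+\eta}\sqrt{2\epsilon},$$

which is below $\sqrt{2\epsilon}$ when $\epsilon/d$ is small. Thus, on the complete graph, a clock sustains KL error $\epsilon$ at rate $(1+\eta)R_\epsilon$.

Comparing with (6), event triggering saves at most a fraction $2/(d+2)+2\eta$ on this posterior. This is consistent with the larger savings in [3], which are measured against transmission at every iteration. The remaining factor $d/(d+2)$ is attainable.

**Theorem 4** *Fix $n$, $d$, $M\le1/4$ and $\eta>0$, and take identical data $E_M$ on the complete graph. For every sufficiently small $\epsilon$, there is a scheme with constant step size $O(\sqrt\epsilon)$ such that $\limsup_k\frac12\mathcal W_k^2\le\epsilon$ and the long-run rate is at most $(1+\eta)\frac d{d+2}R_\epsilon$.*

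### 4.4 Reproducing the centralized trajectory

Posterior estimates and convergence diagnostics use many iterates jointly. Let $D$ be the KL divergence from the law of $(\bar w(k))_{k\le K}$ to the law of $(X(k))_{k\le K}$, where $X(0)$ and $\bar w(0)$ have the same law. Then

$$\frac14\sum_{k<K}\alpha_k\mathbb E\big\|\mathbb E[\zeta(k)\mid\bar w(0),\dots,\bar w(k)]\big\|^2\le D\le\frac14\sum_{k<K}\alpha_k\mathbb E\|\zeta(k)\|^2.\tag{8}$$

Both bounds follow from (3) and the chain rule. The upper bound uses convexity of the divergence. The lower bound uses that the divergence from any law to $\mathcal N(m,2\alpha I)$ is at least the squared difference of the means divided by $4\alpha$.

The convergence proof in [3] treats $\zeta$ through its mean square, which by (8) also controls $D$. For this criterion the resulting dependence on the threshold is optimal.

**Theorem 5**

(i) *There is an absolute constant $c>0$ with the following property. For all $n$, $d$ and $R\ge n^2$, there is an energy $E$ with $I\preceq\nabla^2E\preceq2I$ and $\nabla E(0)=0$ such that every scheme with identical data $E$ has*

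$$D\ \ge\ c\,\frac{n^2d\,T}R$$

*on every window with $T\ge1$, $\kappa\le2$, $\max_k\alpha_k\le c$ and broadcast rate at most $R$.*

(ii) *Let $\|\nabla U_i(0)\|\le H$ and $1\le T\le T_0$. Run the DETULA from $\mathbf w(0)=0$ on a connected graph, with constant parameters satisfying $\beta\lambda_n\le1$ and $\alpha=\beta\lambda_2\theta^2/(nd)$. If $\theta\le\theta_0(n,d,L,H,T_0)$, then*

$$D\le CL^2\theta^2T,\qquad\frac{\mathbb EN}T\le C\,\frac{\lambda_n}{\lambda_2}\,\frac{n^2d}{\theta^2}.$$

On graphs with bounded $\lambda_n/\lambda_2$ and at large rates, the DETULA is therefore within a constant factor of the best worst-case trajectory error of any scheme.

## 5 Conclusion

For schemes built on the DETULA update, sustained sampling accuracy $\epsilon$ on the posterior (5) costs order $n^2\sqrt{d/\epsilon}$ broadcasts per unit time. Relative to a clock, the triggering rule can improve only the constant, and on the complete graph this gain vanishes as $d\to\infty$ and $M\to0$. For trajectories under Lipschitz gradients, the DETULA is already order-optimal on well-conditioned graphs. These are worst-case statements, and particular posteriors can be much cheaper. Better worst-case orders require leaving the setting of our theorems, for example by sharing the noise or by evaluating gradients at a common point.

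## 6 Appendix: proofs

The three lemmas used below are proved in Section 7.

### 6.1 Proof of Theorem 1

Lemma 3 writes $\tilde{\mathbf w}=\tilde{\mathbf m}+\tilde{\mathbf x}$, where $\tilde{\mathbf x}$ is conditionally centered given $\tilde{\mathbf m}$. Hence $\mathbb E\|\tilde{\mathbf w}\|^2\ge\mathbb E\|\tilde{\mathbf x}\|^2$. Now apply (15) with $\mathbb EN'\le RT$. ■

### 6.2 Proof of Theorem 2

*Step 1: accuracy bounds the mean of $\zeta$.* We have $\mathbb E_{p^*}V'(x_l)=0$ and $\mathcal W_k\le\sqrt{2\epsilon}$. The functions $\sum_lx_l$ and $\sum_lV'(x_l)$ have Lipschitz constants $\sqrt d$ and $(1+2\sqrt M)\sqrt d$. Take expectations in (3), which shows in particular that $\zeta(k)$ is integrable. Summing over coordinates and iterations gives

$$\sum_{k=1}^{K-1}\alpha_k\sum_l\mathbb E\zeta_l(k)\le\sqrt{2d\epsilon}\,\big(2+(1+2\sqrt M)T\big).\tag{9}$$

*Step 2: disagreement makes $\zeta$ positive.* Put $\ell=M^{-1/4}$ and assume $\ell\ge4$. The function $V'$ is convex, and $V'''\ge M(1-\sqrt M)$ on $[-\ell,\ell]$. Expand $V'(w_{il})$ about $\bar w_l$. The linear terms sum to zero, and each remainder is nonnegative and increases as $w_{il}$ moves away from $\bar w_l$. Thus

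$$\zeta_l\ge\frac{M(1-\sqrt M)}{2n}\sum_iQ_{il},\qquad Q_{il}=\min\{\tilde w_{il}^2,1\}\,\mathbf 1\{|\bar w_l|\le\ell-1\}.\tag{10}$$

*Step 3: few broadcasts force disagreement.* Let $R$ be the right side of (6), and suppose that $\mathbb EN\le RT$. Set

$$h=\max\{n/R,\ \min_k\alpha_k\},\qquad S=\Lambda h,$$

with $\Lambda\ge4$. Below, $o(1)$ denotes a quantity that is made arbitrarily small by choosing $\Lambda$ large, then $M$ small, then $\epsilon_0$ small, uniformly in everything else. Since $n^2/R\le C\sqrt{\epsilon_0}/M$, we have $nS=o(1)$.

Apply Lemma 3 to the iterates $0,\dots,K-1$, with $L=2$. In its notation, $\mathbb EN'\le\min\{RT,nK\}\le nT/h$. Since $\kappa=1+o(1)$,

$$\sum_{k=1}^{K-1}\alpha_k\mathbb E\|\tilde{\mathbf x}(k)\|^2\ge(1-o(1))\,\frac{d^2}{d+2}\,n(n-1)\,hT.\tag{11}$$

*Step 4: removing the cutoffs in (10).* For a centered real random variable $Y$ and a constant $b$,

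$$\mathbb E\min\{(Y+b)^2,1\}\ge\mathbb EY^2-16\,\mathbb EY^4.$$

Indeed, for $|b|\le1/2$ the minimum is at least $(Y+b)^2-16Y^4$. For $|b|>1/2$ it is at least $Y^2-16Y^4$.

Apply this at iterate $k$, conditionally on the record $\Pi_{k-1}$ of Lemma 3, with $Y=\tilde x_{il}$. The event $A_l=\{|\bar m_l|\le\ell-2\}$ is determined by this record. The indicator in (10) is at least $\mathbf 1_{A_l}-\mathbf 1\{|\bar x_l|>1\}$. The fourth moment bound of Lemma 3 therefore gives

$$\mathbb EQ_{il}\ge\mathbb E\tilde x_{il}^2-CnS\sqrt{\mathbb P(A_l^c)}-C(nS)^2.$$

Since $\mathbb E_{p^*}x_l^2\le\mathbb E_{p^*}x_lV'(x_l)=1$, we have $\mathbb E\|\bar m\|^2\le\mathbb E\|\bar w\|^2\le Cd$. By the Chebyshev and Cauchy–Schwarz inequalities, $\sum_l\sqrt{\mathbb P(A_l^c)}\le Cd/\ell$.

Replacing $\|\tilde{\mathbf x}\|^2$ by $\sum_{i,l}Q_{il}$ in (11) thus loses at most $Cn^2dST(1/\ell+nS)$. Relative to the right side of (11), this is at most $C\Lambda(1/\ell+nS)=o(1)$. By (10) and $h\ge n/R$, the left side of (9) is at least

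$$(1-o(1))\,\frac M2\,\frac{d^2}{d+2}\,\frac{n(n-1)}R\,T=\frac{1-o(1)}{1-\eta}\sqrt{2d\epsilon}\;T.$$

The right side of (9) is $(1+o(1))\sqrt{2d\epsilon}\,T$, a contradiction. The statement for $F_k$ follows from (4). ■

### 6.3 Proof of Theorem 3

Let $k_0$ be an averaging iteration, let $k_0<k\le k_0+h/\alpha$, and put $s=(k-k_0)\alpha$. With $g_i(j)=\nabla U_i(w_i(j))$,

$$\tilde{\mathbf w}(k)=\mathbf Z-\alpha\sum_{j=k_0}^{k-1}\tilde{\mathbf g}(j),\qquad\mathbf Z=\sqrt{2\alpha}\sum_{j=k_0}^{k-1}\tilde{\mathbf v}(j).$$

Here $Z_i\sim\mathcal N(0,2(n-1)sI_d)$ and $\|\tilde{\mathbf g}\|\le\sqrt nG+L\|\tilde{\mathbf w}\|$. Put $q=2(\sqrt{2ndh}+Gh)$. Induction on $k$, using $Lh\le1/2$, gives

$$\|\tilde{\mathbf w}(k)\|_{L^2}\le\sqrt n\,q,\qquad\|\tilde{\mathbf w}(k)-\mathbf Z\|_{L^2}\le\sqrt n\,(G+Lq)s.\tag{12}$$

Write $\zeta(k)=\Phi(\bar w(k),\tilde{\mathbf w}(k))$, where

$$\Phi(x,\mathbf z)=\frac1n\sum_i[\nabla U_i(x+z_i)-\nabla U_i(x)].$$

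This map is $L/\sqrt n$-Lipschitz in $\mathbf z$, so $\|\zeta(k)\|_{L^2}\le Lq$. For fixed $x$, the heat equation gives $\|\mathbb E\Phi(x,\mathbf Z)\|\le(n-1)sM\sqrt d$.

Interpolate (3) on $[t_k,t_{k+1}]$ with constant drift and Brownian noise, and call the result $\bar w_t$. We next show that $\mathbf Z$ is nearly independent of $Y=(\bar w(k),\bar w_t)$.

If $\zeta$ were deleted from (3) from iteration $k_0$ on, the two would be independent, because $\tilde{\mathbf v}$ and $\bar v$ are. By the chain rule, the divergence from the true joint law to this product law is at most $\frac14(h+\alpha)L^2q^2\le\frac12hL^2q^2$. This also bounds the mutual information of $\mathbf Z$ and $Y$.

The vector $\mathbf Z$ is an isotropic Gaussian on the zero-sum subspace, with variance at most $2nh$ in each direction. Applying (4) to its law gives

$$\mathbb E\,W_2^2\big(\operatorname{law}(\mathbf Z\mid Y),\operatorname{law}\mathbf Z\big)\le2nh^2L^2q^2.$$

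Combining this with (12) and the properties of $\Phi$,

$$\big\|\mathbb E[\zeta(k)\mid\bar w_t]\big\|_{L^2}\le As+3L^2hq,\qquad A=(n-1)M\sqrt d+LG.\tag{13}$$

Let $p_t$, $F(t)$ and $I(t)$ be the density, KL error and relative Fisher information of $\bar w_t$. Put $y=\sqrt{2\rho F}$ and $r_t=\zeta(k)+\nabla E(\bar w(k))-\nabla E(\bar w_t)$. The Fokker–Planck equation of the interpolation gives, as in [15, 19],

$$\dot F=-I-\mathbb E\langle\nabla\log(p_t/p^*)(\bar w_t),r_t\rangle\le-I+\sqrt I\,\big\|\mathbb E[r_t\mid\bar w_t]\big\|_{L^2}.$$

For a fixed instance and fixed $h$, the gradient difference in $r_t$ has $L^2$ norm $O(\sqrt\alpha)(1+\|\bar w_t\|_{L^2})$. By (4), this is at most $\iota(1+y)$ with $\iota=O(\sqrt\alpha)$. Hence

$$\dot F\le-I+(z+\iota y)\sqrt I,\qquad z(t)=As+3L^2hq+\iota.$$

The function $z$ has period $h$ and mean $b=A(h+\alpha)/2+3L^2hq+\iota$, and $0\le z\le2b$. Suppose that $y\ge b/(1-\iota)$. Then $z+\iota y\le2y$, so the right side decreases in $\sqrt I$ on the range $\sqrt I\ge y$ allowed by the LSI. Therefore

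$$\dot y\le\rho\big(z-(1-\iota)y\big)\qquad\text{whenever }y\ge b/(1-\iota).\tag{14}$$

Let $y_{\rm per}$ be the periodic solution of the corresponding equation. It has mean $b/(1-\iota)$ and $|\dot y_{\rm per}|\le2\rho b$. The function

$$y_{\rm per}(t)+2\rho hb+y(t_1)e^{-\rho(1-\iota)(t-t_1)}$$

is therefore a supersolution that never falls below $b/(1-\iota)$. By (14), it dominates $y$ for $t\ge t_1$. Thus $\limsup y\le b/(1-\iota)+4\rho hb$. Let $\alpha\to0$. ■

### 6.4 Proof of Theorem 4

Take $\alpha=\nu\theta^2$. We let $\theta\to0$ first and then $\nu\to0$. All agents start at zero. Agent $i$ tracks its unreported noise

$$e_i(k+1)=e_i(k)\,\mathbf 1\{\|e_i(k)\|\le\theta\}+\sqrt{2\alpha}\,v_i(k),\qquad e_i(0)=0.$$

When $\|e_i(k)\|>\theta$, it broadcasts $e_i(k)$. It then subtracts $e_i(k)$ from its sample, and every agent adds $e_i(k)/n$.

The remainder $\mathbf r=\tilde{\mathbf w}-\tilde{\mathbf e}$ changes only through the centered gradients, whose norm is at most $2\|\tilde{\mathbf w}\|$. Every $\lceil\theta/\alpha\rceil$ iterations, all agents broadcast $w_i-e_i$ and subtract $r_i$. This adds $O(1/\theta)$ to the rate. Since $\|\mathbf e(k)\|_{L^4}=O(\theta)$, induction gives $\|\mathbf r(k)\|_{L^4}=O(\theta^2)$ uniformly in $k$.

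The processes $y_i=e_i/\theta$ are independent copies of a Markov chain that does not depend on $\theta$. Its transitions are Gaussian with variance $\sigma^2=2n\nu$ per coordinate and with centers in the unit ball. It is therefore uniformly ergodic, with bounded moments and an isotropic stationary law.

One cycle of this chain is a Gaussian walk $Y_j$ from zero, stopped at its exit time $\tau$ from the unit ball. Optional stopping gives

$$\sigma^2d\,\mathbb E\tau=\mathbb E\|Y_\tau\|^2\ge1,\qquad2(d+2)\sigma^2\,\mathbb E\sum_{j<\tau}\|Y_j\|^2\le\mathbb E\|Y_\tau\|^4.$$

The last increment has fourth moment $O(\sigma^4\mathbb E\tau)$. With the first identity, this shows that $\sigma^2\mathbb E\tau=O(1)$ and $\mathbb E\|Y_\tau\|^4\to1$ as $\nu\to0$. By the renewal reward theorem, the long-run rate is at most $(1+o(1))\,2n^2d/\theta^2$, and the stationary mean of $\|y_i\|^2$ is at most $d/(2(d+2))+o(1)$.

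Run (1) from zero with the same $\bar v$, and put $\Delta=X-\bar w$. Since $1\le V''\le2$ and $0\le V'''\le M$,

$$0\le\Delta_l(k)\le\frac M{2n}\sum_{j<k}\alpha(1-\alpha)^{k-1-j}\sum_i\tilde w_{il}(j)^2.$$

Replacing $\tilde{\mathbf w}$ by $\theta\tilde{\mathbf y}$ changes the right side by $O(\theta^3)$ in $L^2$. For fixed $\nu$, the weighted average of $\sum_i\tilde y_{il}^2$ has variance $O(\alpha)$ by uniform ergodicity. The stationary mean of this sum is at most $(n-1)/(2(d+2))+o(1)$. Together with (7),

$$\limsup_k\mathcal W_k\le(1+o(1))\,\frac{M(n-1)\sqrt d}{4n(d+2)}\,\theta^2.$$

The product of this bound and the rate is $(1+o(1))\frac d{d+2}R_\epsilon\sqrt{2\epsilon}$. Fix $\nu$ small, and then choose $\theta$ so that the bound equals $\sqrt{2\epsilon}$. ■

### 6.5 Proof of Theorem 5

*Part (i).* Let $\nu$ be a small absolute constant and assume $\alpha_k\le\nu$. Put $S=\nu n/R\le\nu/2$ and $\sigma^2=\nu^2nS\le\nu^3$. Take $E(x)=\sum_lV(x_l)$ with

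$$V'(x)=\frac32x+\frac\sigma2\sin\frac x\sigma.$$

Fix a coordinate $l$, and write $\langle f\rangle=T^{-1}\sum_{k<K}\alpha_k\mathbb Ef(k)$. With $a_i=\sin(w_{il}/\sigma)\sin(\bar w_l/\sigma)$,

$$\zeta_l\sin\frac{\bar w_l}\sigma=\frac\sigma2\Big(\frac1n\sum_ia_i-\sin^2\frac{\bar w_l}\sigma\Big).$$

We estimate the two terms separately.

For $t_k\ge2\nu$, choose $j$ with $\nu\le t_k-t_j\le2\nu$. Given the past at iteration $j$, the variable $\bar w_l(k)$ is a Gaussian of variance at least $\nu$, plus a term bounded by $\nu\sigma$. Hence $|\mathbb E\cos(2\bar w_l(k)/\sigma)|\le e^{-2\nu/\sigma^2}+2\nu$. It follows that $\langle\sin^2(\bar w_l/\sigma)\rangle\ge1/2-C\nu$.

We claim that $\langle\frac1n\sum_ia_i\rangle\le C\sqrt\nu$. Each $a_i$ is half the difference of two terms $\cos((\lambda w_{il}+b)/\sigma)$. Here $\lambda=1\pm1/n\in[1/2,3/2]$, and $b$ depends only on the samples of the other agents.

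Suppose first that $\min_k\alpha_k\ge\nu S$. For $k\ge1$, integrating out $v_i(k-1)$ bounds the mean of each cosine in absolute value by $e^{-n\lambda^2\alpha_{k-1}/\sigma^2}\le e^{-1/(4\nu)}$. The term $k=0$ contributes at most $\nu$. This proves the claim in this case.

Otherwise all steps are at most $2\nu S$, and we cut the window into blocks of length between $S$ and $3S$. The pairs of an agent and a block in which that agent broadcasts contribute at most $3S\,\mathbb EN/(nT)\le3\nu$.

Now fix an agent $i$ and a block. Condition on the seed, all noise of the other agents, and the noise of agent $i$ before the block. On the event that agent $i$ is silent in the block, the other samples and $u_i=-\sum_{j\ne i}u_j$ coincide with deterministic sequences. On this event,

$$\lambda w_{il}(k)+b(k)=\lambda Z_k+c_k+O(\sigma S).$$

Here $c_k$ is deterministic, and $Z$ starts from zero and satisfies $Z_{k+1}=(1-\frac32\alpha_k)Z_k+\sqrt{2\alpha_k}v_{il}(k)$.

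Within a block, $\operatorname{Var}(Z_k-Z_j)\ge n|t_k-t_j|$. Without conditioning on silence, we therefore have

$$\mathbb E\Big|\sum_k\alpha_ke^{\mathrm i(\lambda Z_k+c_k)/\sigma}\Big|^2\le\sum_{j,k}\alpha_j\alpha_ke^{-|t_k-t_j|/(8\nu^2S)}\le C\nu S^2.$$

Thus the silent event contributes at most $C\sqrt\nu\,S+CS^2$ to $\mathbb E\sum_k\alpha_ka_i(k)$ over the block. Summing over agents and blocks proves the claim.

For small $\nu$, we obtain $\langle\zeta_l\sin(\bar w_l/\sigma)\rangle\le-\sigma/8$. The sine is a function of $\bar w(k)$ bounded by one. The Cauchy–Schwarz inequality and (8) give

$$D\ge\frac{dT\sigma^2}{256}=\frac{\nu^3}{256}\,\frac{n^2dT}R.$$

*Part (ii).* Let $\mathbf e=\mathbf w-\hat{\mathbf w}$ after the refresh, so that $\|\mathbf e\|^2\le n\theta^2$. With $g_i=\nabla U_i(w_i)$,

$$\mathbf w(k+1)=(I-\beta\mathcal L)\mathbf w(k)+\beta\mathcal L\mathbf e(k)+\sqrt{2\alpha}\,\mathbf v(k)-\alpha\mathbf g(k).$$

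In a mode with eigenvalue $\lambda>0$, the response to $\mathbf e$ is a convolution with the nonnegative kernel $\beta\lambda(1-\beta\lambda)^j$ of mass one. The total response therefore has norm at most $n\theta$ at each time. By Young's inequality, its time-averaged squared norm is at most $n\theta^2$.

Gronwall's inequality now gives $\|\mathbf g(k)\|_{L^2}\le C'(n,d,L,H,T_0)$ for $\theta\le1$. In the nonzero modes, the response to the noise has mean square at most $2n^2d\alpha/(\beta\lambda_2)=2n\theta^2$. The response to the gradients has $L^2$ norm at most $C'\theta^2/(nd)$. For small $\theta$, we conclude that $\langle\|\tilde{\mathbf w}\|^2\rangle\le Cn\theta^2$. Since $\|\zeta\|^2\le L^2\|\tilde{\mathbf w}\|^2/n$, the bound on $D$ follows from (8).

Next put $\mathbf b=\beta\mathcal L\hat{\mathbf w}+\alpha\mathbf g$. The preceding estimates give $\langle\|\mathbf b\|^2\rangle\le C(\beta\lambda_n)^2n\theta^2$. In conditional expectation, an update raises $\|\mathbf e\|^2$ by at most $2\|\mathbf e\|\|\mathbf b\|+\|\mathbf b\|^2+2n^2d\alpha$. Each broadcast after the initial $n$ lowers it by more than $\theta^2$. Hence

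$$\theta^2(\mathbb EN-n)\le K\big(C\beta\lambda_nn\theta^2+2n^2d\alpha\big)\le C\frac{\lambda_n}{\lambda_2}n^2dT.\qquad■$$

## 7 Appendix: lemmas

Define the *record* $\Pi_k$ to consist of the seed and the list of who broadcast in each slot up to the end of iteration $k$. For each broadcast, it also contains all noise that the sender had drawn by then. By induction over slots, the actual messages are functions of the record.

**Lemma 1** *Given $\Pi_k$, the noise histories $(v_i(j))_{j\le k}$, $i=1,\dots,n$, are independent. Moreover, each $u_i(k)$ is almost surely a function of $\Pi_k$.*

*Proof.* Fix the seed and one of the finitely many patterns of who broadcasts when. The pattern determines which noise variables are revealed. Fix their values as well.

The pattern occurs exactly when each agent, fed with the resulting record, takes the prescribed decisions. For agent $i$, this is a condition on its own unrevealed noise alone. The event is therefore a product set, and Fubini's theorem gives conditional independence.

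It follows that the $u_i(k)$ are conditionally independent. Since they sum to zero, each is conditionally independent of itself, and hence conditionally constant. ■

**Lemma 2** *Let $B$ be a standard Brownian motion in $\mathbb R^d$, and let $0=s_0<\dots<s_J$. Let $\tau\in\{1,\dots,J\}$ be a stopping time of $(B(s_j))_j$. For all deterministic $c_j\in\mathbb R^d$,*

$$\mathbb E\sum_{j=1}^\tau(s_j-s_{j-1})\|B(s_j)-c_j\|^2\ge\frac{d^2}{2(d+2)}(\mathbb Es_\tau)^2.$$

*Proof.* Let $\tau'$ be the first $j\ge1$ with $\|B(s_j)\|\ge r_j$. Choose the radii $r_j\in[0,\infty]$ successively so that $\tau'$ has the law of $\tau$.

Let $f_j$ and $g_j$ be the densities of $B(s_j)$ restricted to $\{\tau\ge j\}$ and $\{\tau>j\}$. Define $f_j'$ and $g_j'$ likewise for $\tau'$. The latter two are radial and nonincreasing. Write $f\prec f'$ if $\int_Af\le\int_{A^\#}f'$ for all sets $A$ of finite volume, where $A^\#$ is the centered ball of the same volume.

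We show by induction that $f_j\prec f_j'$. This is clear for $j=1$. If it holds for $j$, then

$$\int_Ag_j\le\min\Big\{\mathbb P(\tau>j),\int_{A^\#}f_j'\Big\}=\int_{A^\#}g_j'.$$

Let $\gamma$ be the density of the next increment, and let $g_j^\#$ be the symmetric decreasing rearrangement of $g_j$. Riesz's rearrangement inequality [9, Theorem 3.7] gives the first inequality in

$$\int_Af_{j+1}=\int g_j\,(\gamma*\mathbf 1_A)\le\int g_j^\#(\gamma*\mathbf 1_{A^\#})\le\int g_j'\,(\gamma*\mathbf 1_{A^\#})=\int_{A^\#}f_{j+1}'.$$

The second holds because $\gamma*\mathbf 1_{A^\#}$ is a mixture of indicators of centered balls. This completes the induction.

The densities $f_j$ and $f_j'$ have equal mass. Taking for $A$ the balls around $c_j$ gives $\int\|x-c_j\|^2f_j\ge\int\|x\|^2f_j'$. Since $\|B\|^2$ is a submartingale, the expectation in the lemma is at least

$$\mathbb E\int_0^{s_{\tau'}}\|B(s)\|^2ds=\frac{\mathbb E\|B(s_{\tau'})\|^4}{2(d+2)}\ge\frac{(d\,\mathbb Es_{\tau'})^2}{2(d+2)},$$

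by Itô's formula and Jensen's inequality. ■

**Lemma 3** *Consider a window with $\kappa\le2$, and let $2\max_k\alpha_k\le S\le T$. Let $N'$ count the pairs $(i,k)$ such that agent $i$ broadcasts in iteration $k$. Add broadcasts by all agents, ignored by the receivers, at iteration $0$ and whenever time $S/2$ has elapsed since the last addition. Let $\Pi_k$ be the record of the enlarged scheme.*

*Then $w_i(k+1)=m_i(k+1)+x_i(k+1)$, where $m_i(k+1)$ is a function of $\Pi_k$ and $\mathbb E[x_i(k+1)\mid\Pi_k]=0$. Moreover,*

$$\sum_{k<K}\alpha_k\mathbb E\|\tilde{\mathbf x}(k+1)\|^2\ge\frac{d^2}{d+2}\cdot\frac{n^2(n-1)\,T^2}{(1+2LS)^2(\mathbb EN'+3nT/S)}.\tag{15}$$

*If each $U_i$ is a sum of functions of single coordinates and $LS\le1$, then $\|x_{il}(k+1)\|_{L^4}\le C\sqrt{nS}$.*

*Proof.* At most $3nT/S$ broadcasts are added, and they cut the window into pieces of length at most $S$.

Replay (2) from the last addition with the same $u_i$ and no noise. By Lemma 1, the result is a function of $\Pi_k$. By Gronwall's inequality, it differs from $w_i(k+1)$ by at most $e^{LS}$ times the largest norm of a partial sum of the omitted noise. Define $x_i(k+1)$ as this difference minus its conditional mean. In the separable case the bound holds in each coordinate, and Doob's inequality gives the fourth moment estimate.

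By Lemma 1, the $x_i(k+1)$ are conditionally independent. Hence

$$\mathbb E\|\tilde{\mathbf x}(k+1)\|^2=\Big(1-\frac1n\Big)\sum_i\mathbb E\|x_i(k+1)\|^2.\tag{16}$$

Fix $i$, and condition on the seed and all noise of the other agents. The iterations in which agent $i$ broadcasts are then stopping times of its own noise. Let $s$ be one of them, and let $\tau$ be the next, capped at $K$. Condition also on the noise of agent $i$ before iteration $s$.

For $s\le k<\tau$, the record $\Pi_k$ equals the one obtained by forcing agent $i$ to stay silent after iteration $s$. That record is now deterministic, and so are the corresponding values of $u_i(k)$ and $m_i(k+1)$.

Write the accumulated noise as $\sqrt{2n}\,B(t_k-t_s)$. In (2), replace $\nabla U_i(w_i(j))$ by $\nabla U_i(m_i(j))$ for $j>s$. This gives deterministic vectors $c_k$ such that

$$\big\|\sqrt{2n}\,B(t_k-t_s)-c_k\big\|\le\|x_i(k)\|+L\sum_{s<j<k}\alpha_j\|x_i(j)\|,\qquad s<k\le\tau.$$

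Take the $\ell^2$ norm over $s<k\le\tau$ with weights $\alpha_{k-1}$. Since $\kappa\le2$ and $t_\tau-t_s\le S$, the right side has norm at most $1+2LS$ times that of $x_i$. By Lemma 2, under the present conditioning and for every $\lambda>0$,

$$\mathbb E\sum_{s<k\le\tau}\alpha_{k-1}\|x_i(k)\|^2\ge\Gamma\big(\mathbb E[t_\tau-t_s]\big)^2\ge\Gamma\big(2\lambda\,\mathbb E[t_\tau-t_s]-\lambda^2\big),$$

where $\Gamma=nd^2/((d+2)(1+2LS)^2)$.

Sum over all intervals and agents, and remove the conditioning. The intervals have total length $nT$, and their expected number is at most $\bar N=\mathbb EN'+3nT/S$. The sum is therefore at least $\Gamma(2\lambda nT-\lambda^2\bar N)$. Choosing $\lambda=nT/\bar N$ and using (16) proves (15). ■
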